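# Near-Optimal Parameter Recovery for Interacting Marked Processes under General Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of a spatio-temporal Bernoulli process with $K$ locations and memory depth $d$ from a trajectory of length $N$, when the parameters are known to lie in a convex set $\mathcal X$. The $\ell_p$ error bound of Juditsky, Nemirovski, Xie and Xie for this problem makes no use of $\mathcal X$ and is infinite when $N\le dK$. Assuming conditionally independent locations and probabilities separated from 0 and 1, we build an estimate whose data-driven error bound is within a polylogarithmic factor of the minimax risk. This holds for every convex $\mathcal X$ and every norm once $N\ge d^2K^3$. If the constraints do not couple the locations, it holds location by location for $N\ge d^2$ and arbitrary $K$. For linear forms and the $\ell_\infty$ norm we give a computationally efficient estimate, and reduce $d^2$ to $d$ times a logarithm.

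## I. Introduction

Records of crimes, neural spikes and messages in a network consist of events that excite or inhibit later events. The Bernoulli process of Juditsky, Nemirovski, Xie and Xie [1] describes such data in discrete time. The probability of an event at each of $K$ locations is an affine function of the last $d$ observations. Prior knowledge about the vector $\beta$ of the $\kappa=K+dK^2$ coefficients, such as signs, locality, symmetry or shape, is expressed by a convex set $\mathcal X\ni\beta$.

The main theorem of [1] concerns the constrained Least Squares estimate $\widehat\beta$. With probability at least $1-\epsilon$,
$$
\|\widehat\beta-\beta\|_p\le\frac1{\sqrt{\theta_1[A]\theta_p[A]}}\left(\sqrt{\frac{\ln(2\kappa/\epsilon)}{2N}}+\frac{\ln(2\kappa/\epsilon)}{3N}\right). \tag{1}
$$
Here $A$ is the empirical Gram matrix of the regressors and $\theta_p[A]=\min_{\|u\|_p=1}u^TAu$. (We quote the sharper form that the proof in [1] gives.) The bound is observable, but it is the same for all sets $\mathcal X$. It is infinite for $N\le dK$, when $A$ is singular. It is also never below order $\sqrt{\kappa/N}$, because $A_{ii}\le1$ implies $\theta_p\le1$ and, by testing random sign vectors, $\theta_1\le1/\kappa$.

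In this paper we replace (1) by observable bounds that cannot be improved, for any given $\mathcal X$, by more than a polylogarithmic factor.

- For every convex compact $\mathcal X$ and every norm, in particular every $\ell_p$, we determine the minimax risk up to such a factor and attain it, provided $N\ge d^2K^3$ (Theorem 1).
- If $\mathcal X$ is a product over locations, $N\ge d^2$ suffices, whatever $K$ is. The parameters of each location are then recovered nearly as well as if those of all other locations were known (Theorem 1).
- For linear forms and for $\ell_\infty$, near-optimal bounds are computable by convex programming. For product sets they need only $N$ of order $d$ times a logarithm (Theorem 2).

Our estimates differ from Least Squares, and the one for general norms is not computationally efficient. We also use two assumptions that (1) does not need, although [1] adopts both for Maximum Likelihood: conditional independence of the locations, and a margin $\varrho$ separating all probabilities from 0 and 1.

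The bound (1) was extended to general monotone links in [2], in the same form and without an optimality claim. Bounds for binary autoregressions in high dimension have been obtained under exact or approximate sparsity [3]–[6]. Near-optimality on general convex sets has mostly been studied for Gaussian or independent observations. See [7] for linear forms, [8] for polyhedral estimates, [9] for Euclidean loss, and [10] for convex classes of distributions. These results do not apply here. The laws of our trajectories do not form a convex family, and the geometry of the problem depends on the unknown $\beta$. Nor can one condition on the design, since each response becomes a regressor at the next step.

We therefore use only *predictable* linear contrasts, as in online debiasing [11]. We generate them by combining dual averaging [12] with the betting argument of defensive forecasting [13]; the exponential-weights method of [14] is a close relative. Duality of covering numbers [15] takes us from finitely many linear forms to a norm. The efficient estimate adapts the golfing scheme of [16]. The regressors are controlled by the chaos inequality of [17], which becomes applicable once we exhibit an independent input hidden in the process.

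Section II-A sets up the problem and Section II-B studies the regressors. The estimate is built in Section II-C and analyzed in Section II-D, which also treats linear forms. Section II-E covers marked events, and Section III gives examples. One technical lemma is proved in the appendix.

## II. Recovering parameters of a Bernoulli process under convex constraints

### A. Single-state model and minimax risk

We observe $\omega_t\in\{0,1\}^K$ for $-d+1\le t\le N$. The initial fragment ($t\le0$) is arbitrary and fixed. Let $n=1+dK$ and $X_t=[1;\omega_{t-1};\dots;\omega_{t-d}]\in\mathbf R^n$. A parameter $x\in\mathbf R^\kappa$ consists of *rows* $x^k\in\mathbf R^n$, each listing a birthrate $x_k$ and interactions $x^s_{k\ell}$. Given the past, the $\omega_{tk}$ are independent across $k$, and
$$\mathrm{Prob}\{\omega_{tk}=1\mid\text{past}\}=X_t^Tx^k .$$
For $\varrho\in(0,1/2]$, let $\mathcal B_\varrho$ be the set of $x$ for which these probabilities lie in $[\varrho,1-\varrho]$ for all histories. The true parameter $\beta$ belongs to a known convex compact set $\mathcal X\subset\mathcal B_\varrho$.

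We recover the rows indexed by a set $S$. They range over a convex set $\mathcal U\subset\mathbf R^\nu$, $\nu=n|S|$. There are two cases.

- **(G)** *General constraints:* $S=\{1,\dots,K\}$, $\mathcal U=\mathcal X$, and $N\ge d^2K^3$.
- **(D)** *Decomposable constraints:* $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$, $S=\{k\}$, and $\mathcal U=\mathcal X_k$.

In case (D) we identify $x\in\mathcal U$ with the parameter obtained by appending the true rows $\beta^\ell$, $\ell\ne k$. For a seminorm $\|\cdot\|$ on $\mathbf R^\nu$, put
$$\mathrm{Risk}^*=\inf_{\widehat x}\ \sup\ \mathbf E_x\|\widehat x-x\|,$$
where the supremum is over $x\in\mathcal U$ and all initial fragments. Thus in case (D) the competing estimates $\widehat x$ know the other rows. Ours will not.

Each $z\in\mathcal B_\varrho$ has a unique stationary law. For $u\in\mathbf R^n$, let $|u|_z^2$ be the expectation of $(X_t^Tu)^2$ under this law. For a collection of rows, put $|u|_z^2=\sum_k|u^k|_z^2$ and $\|u\|_{1,2}^2=\sum_k\|u^k\|_1^2$. For an integer $h\ge0$, let $\mathrm{ent}_h(Q)$ be the infimum of $\delta$ such that $2^h$ $\|\cdot\|$-balls of radius $\delta$ cover $Q$. The quantity that will replace the right side of (1) is
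$$
\Delta=\sup_{z\in\mathcal U}\ \max_{0\le h\le\nu}\ \mathrm{ent}_h\Big(\mathcal U\big(z,\sqrt{(h+1)/N}\big)\Big),\qquad \mathcal U(z,r)=\{x\in\mathcal U:|x-z|_z\le r\}. \tag{2}
$$
By convexity,
$$\mathcal U(z,\sigma r)-z\subset\sigma\big(\mathcal U(z,r)-z\big),\qquad\sigma\ge1. \tag{3}$$

Fix $\epsilon\in(0,1]$ and set
$$L=\ln\frac{e\kappa N}{\varrho\epsilon},\qquad m=d\lceil L/\varrho\rceil,\qquad\epsilon'=\frac{\epsilon}{10\kappa N}.$$
Throughout, **$a\lesssim b$ means $a\le(CL/\varrho)^Cb$ with an absolute constant $C$**, and $a\asymp b$ means $a\lesssim b\lesssim a$. We do not optimize $C$. The width of a linear form $f$ on a set $Q$ is $w_Q(f)=\sup_{x,x'\in Q}f^T(x-x')$.

### B. Preliminaries on the regressors

Let $x\in\mathcal B_\varrho$, and let $B=B^x$ be the sequence of matrices $B_s=[x^s_{k\ell}]$, $1\le s\le d$. Define the innovations by $\xi_{tk}=\omega_{tk}-X_t^Tx^k$. We write $*$ for convolution and take norms of sequences entrywise. The model has the following properties.

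- **(P1)** $\|x^k\|_1\le1/\varrho$, and $\|a*B^{*i}\|_1\le\varrho^{-1}(1-2\varrho)^i\|a\|_1$ for every sequence $a$ of row vectors.
- **(P2)** Under $x$ and given the past, $\xi_t$ has mean zero and covariance between $\varrho^2I$ and $I$, and $\mathbf Ee^{a^T\xi_t}\le e^{\|a\|_2^2/4}$.
- **(P3)** The Kullback–Leibler divergence between the conditional laws of $\omega_t$ under $x,z\in\mathcal B_\varrho$ is at most $\varrho^{-2}\sum_k(X_t^T(x^k-z^k))^2$.

These follow from $\sum_{s,\ell}|x^s_{k\ell}|\le1-2\varrho$, Hoeffding's lemma, and the $\chi^2$ bound on the divergence. By (P2), if the vectors $v_t$ are predictable, that is, determined before time $t$, then
$$\mathbf E\exp\Big\{\sum_tv_t^T\xi_t-\tfrac14\sum_t\|v_t\|_2^2\Big\}\le1. \tag{4}$$
This also holds conditionally on the observations preceding the sum.

For $u=[u_0;u_1;\dots;u_d]\in\mathbf R^n$, let $\vec u=(u_s^T)_{1\le s\le d}$ and $G^x(u)=\sum_{i\ge0}\vec u*B^{*i}$. Let $\mu_x$ and $\bar X_x$ be the stationary means of $\omega_t$ and $X_t$. Inverting the recursion $\omega_t-\mu_x=\sum_sB_s(\omega_{t-s}-\mu_x)+\xi_t$ gives
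$$X_t^Tu=\bar X_x^Tu+\sum_{j\ge1}G^x_j(u)\,\xi_{t-j}. \tag{5}$$
This identity is algebraic and holds for any bounded two-sided sequence $\omega_t$. To apply it to our observations, put $\omega_t=\mu_x$ for $t\le-d$. Then $\|\xi_t\|_\infty\le1$ for all $t$.

**Lemma 1.** *For $x,z\in\mathcal B_\varrho$ and $u\in\mathbf R^n$:*

(a) $\|G^x(u)\|_1\le\varrho^{-2}\|u\|_1$ *and* $\sum_{j>m}\|G_j^x(u)\|_1\le\|u\|_1/N$;

(b) $|u|_x^2\le(\bar X_x^Tu)^2+\|G^x(u)\|_2^2\le\varrho^{-2}|u|_x^2$;

(c) $|u|_x\le\|u\|_1\lesssim\sqrt{dK}\,|u|_x$;

(d) $|u|_z\lesssim(1+\|z-x\|_{1,2})|u|_x+\|u\|_1\max_\ell|\bar X_x^T(z^\ell-x^\ell)|$.

*Proof.* For (a), sum (P1) over $i$, noting that $\vec u*B^{*i}$ vanishes at indices above $(i+1)d$. Part (b) follows from (5) for the stationary process and (P2).

The first inequality in (c) holds since $\|X_t\|_\infty\le1$. Next, $G=G^x(u)$ satisfies
$$\vec u=G-G*B, \tag{6}$$
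and the first $d$ terms on the right involve only $G_1,\dots,G_d$. Hence $\|\vec u\|_1\le(1+\varrho^{-1})\sqrt{dK}\|G\|_2$. Also $|u_0|\le|\bar X_x^Tu|+\|\vec u\|_1$. Now use (b).

For (d), let $G_{\cdot\ell}$ be the scalar sequence of $\ell$-th entries of $G$. The resolvent identity reads
$$G^z(u)=G+\sum_\ell G_{\cdot\ell}*G^z(z^\ell-x^\ell).$$
By Young's inequality, (a) and Cauchy–Schwarz, $\|G^z(u)\|_2\le(1+\varrho^{-2}\|z-x\|_{1,2})\|G\|_2$. With $c_\ell=\bar X_x^T(z^\ell-x^\ell)$ we have $\mu_z-\mu_x=c+\sum_sB^z_s(\mu_z-\mu_x)$. Therefore $(\bar X_z-\bar X_x)^Tu=\sum_jG_j^z(u)c$, whose magnitude is at most $\varrho^{-2}\|u\|_1\|c\|_\infty$. Apply (b). $\square$

The next lemma compares the empirical and stationary norms on time intervals of any length, including lengths far below $n$.

**Lemma 2.** *Let $t_0\ge0$, and let $I\subset(t_0+m,N]$ be an interval of integers. Given the observations up to $t_0$, with probability at least $1-\epsilon'$, all $u\in\mathbf R^n$ satisfy*
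$$
\sum_{t\in I}(X_t^Tu)^2+\|u\|_1^2\asymp|I|\,|u|_\beta^2+\|u\|_1^2,\qquad\Big|\sum_{t\in I}(X_t-\bar X_\beta)^Tu\Big|\lesssim\sqrt{|I|}\,\|u\|_1. \tag{7}
$$

The proof is in the appendix. We call $I$ *regular* when (7) holds with the constants of that proof.

### C. Estimation by predictable contrasts

For an interval $I$ and $u\in\mathbf R^\nu$, let $\mathbf X_Iu=(X_t^Tu^k)_{t\in I,k\in S}$ and $y_I=(\omega_{tk})_{t\in I,k\in S}$. If a confidence set below turns out empty, we stop and report $\mathcal U$.

**1) Pilot step.** Assume $N\ge4m$. Let $I_0=\{m+1,\dots,\lceil N/2\rceil\}$, so that $|I_0|\ge N/4$. We start from a confidence set of the kind used in [1]:
$$\mathcal U_0=\Big\{x\in\mathcal U:\ \|\mathbf X_{I_0}^T(\mathbf X_{I_0}x-y_{I_0})\|_\infty\le\sqrt{N\ln(2\kappa/\epsilon')}\Big\}.$$
Given a length $l\le N/4$, define an observable norm by
$$[u]^2=\|\mathbf X_{\{m+1,\dots,m+l\}}u\|_2^2+\sum_{k\in S}\|u^k\|_q^2,\qquad q=1+1/L,$$
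and denote its conjugate by $[\cdot]_*$. On $\mathbf R^n$ we have $\|\cdot\|_q\le\|\cdot\|_1\le e\|\cdot\|_q$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [18]. Hence $\frac12[\cdot]^2$ is $L^{-1}$-strongly convex with respect to $[\cdot]$.

Let $\mathcal E$ be the event that $\beta\in\mathcal U_0$ and that both $I_0$ and $\{m+1,\dots,m+l\}$ are regular. By (4) and Lemma 2, its probability is at least $1-3\epsilon'$.

**Lemma 3.** *There is $\gamma=(CL/\varrho)^C\ge1$, with $C$ an absolute constant, such that on $\mathcal E$:*

(a) $\|x-x'\|_{1,2}\lesssim1$ *and* $|x-x'|_z\lesssim|x-x'|_\beta+N^{-1/2}$ *for all* $x,x',z\in\mathcal U_0$;

(b) *for all $u$, $l|u|_\beta^2\le\gamma[u]^2$, and every regular interval $I$ of length $l$ satisfies*
$$\gamma^{-1}[u]^2\le\|\mathbf X_Iu\|_2^2+\|u\|_{1,2}^2\le\gamma[u]^2;$$

(c) *if $l=m$ and $N\ge d^2$, then $[x-x']^2\le\gamma$ for all $x,x'\in\mathcal U_0$.*

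*Proof.* Part (b) is (7) summed over the rows.

Let $x\in\mathcal U_0$, $\delta=x^k-\beta^k$ and $\widehat\Sigma=|I_0|^{-1}\sum_{t\in I_0}X_tX_t^T$. Then $\|\widehat\Sigma\delta\|_\infty\lesssim N^{-1/2}$ and $\|\delta\|_1\lesssim1$. The first entry of $\widehat\Sigma\delta$ is the empirical mean of $X_t^T\delta$. So (7) gives
$$|\bar X_\beta^T\delta|\lesssim N^{-1/2},\qquad|\delta|_\beta^2\lesssim\delta^T\widehat\Sigma\delta+\|\delta\|_1^2/N\lesssim N^{-1/2}\|\delta\|_1.$$
Combining the second bound with Lemma 1(c) gives $\|\delta\|_1\lesssim\min\{1,dK/\sqrt N\}$. Thus $\|x-\beta\|_{1,2}\lesssim1$ in both (G) and (D), and (a) follows from Lemma 1(d).

The same bounds give $d|x-\beta|_\beta^2\lesssim d^2K^2/N$ in case (G), and $d|x-\beta|_\beta^2\lesssim d/\sqrt N$ in case (D). Since $m\lesssim d$, (c) follows from (7). $\square$

**2) One stage.** Take $l=m$ and fix $x_0\in\mathcal U_0$. A stage receives a finite set $F=-F$ of linear forms, determined by earlier observations. It uses $T$ *batches* of $m$ consecutive instants, each preceded by a gap of $m$ instants. Write $\mathbf X_b,y_b$ for the data of batch $b$.

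Form the $P=(N+1)|F|$ nonempty convex *cells*
$$\Big\{x\in\mathcal U_0:\ f^Tx\ge\min_{x'\in\mathcal U_0}f^Tx'+\tfrac jNw_{\mathcal U_0}(f)\Big\},\qquad f\in F,\quad0\le j\le N,$$
and call them $C_1,\dots,C_P$. Put $\lambda=1/(16\gamma^2)$. For $b=1,\dots,T$, compute
$$
\begin{aligned}
x_{ib}&=\mathop{\rm argmin}_{x\in C_i}\Big\{\sum_{a<b}\langle v_{ia},\mathbf X_ax\rangle+2L\gamma[x-x_0]^2\Big\},\\
\pi_{ib}&\propto\exp\Big\{\lambda\sum_{a<b}\psi_{ia}\Big\},\quad\sum_i\pi_{ib}=1,\qquad z_b=\sum_i\pi_{ib}x_{ib},\\
v_{ib}&=\mathbf X_b(x_{ib}-z_b),\qquad\psi_{ib}=\langle v_{ib},y_b-\mathbf X_bz_b\rangle-\tfrac14\|v_{ib}\|_2^2 .
\end{aligned}
$$
With $V_i=\sum_b\|v_{ib}\|_2^2$, the stage returns
$$
\mathcal Y(F)=\Big\{x\in\mathcal U_0:\ \sum_b\langle v_{ib},\mathbf X_bx-y_b\rangle\le\tfrac14V_i+\ln(P/\epsilon')\ \text{ for all }i\Big\}. \tag{8}
$$
Each cell proposes a point and bets on it against the common forecast $z_b$. We shall see that every cell meeting $\mathcal Y(F)$ must pass close to the average forecast.

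**3) The estimate.** Let $B_*=\{f:f^Tu\le\|u\|\text{ for all }u\}$, and put
$$J=\lceil\log_2(3\nu)\rceil,\qquad T=\Big\lfloor\frac N{4m(J+1)}\Big\rfloor.$$
If $T=0$, set $\mathcal Y=\mathcal U$. Otherwise $mT\gtrsim N$, and $J+1$ stages fit after $I_0$.

Let $E_J\subset B_*$ be a $\frac12$-net of $B_*$ in its own norm, with $|E_J|\le5^\nu\le2^{2^J}$. For $j=J,\dots,1$, run a stage to obtain $\mathcal Y_j=\mathcal Y(E_j-E_j)$. Then choose $E_{j-1}\subset E_j$, of cardinality at most $2^{2^{j-1}}$, that minimizes
$$\alpha_j=\max_{f\in E_j}\ \min_{f'\in E_{j-1}}w_{\mathcal Y_j}(f-f').$$
The last stage gives $\mathcal Y_0=\mathcal Y(E_0\cup-E_0)$. Put $\mathcal Y=\bigcap_{j=0}^J\mathcal Y_j$.

The estimate $\widetilde\beta$ is any point of $\mathcal Y$. Its observable error bound $\rho$ is the $\|\cdot\|$-diameter of $\mathcal Y$.

### D. Performance guarantees

#### 1) Lower-bounding the minimax risk

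**Lemma 4.** *In cases (G) and (D), $\Delta\lesssim\mathrm{Risk}^*$.*

*Proof.* Fix $z\in\mathcal U$ and $h\le\nu$. Let $Q=\mathcal U(z,\sqrt{(h+1)/N})$ and $0<\delta<\mathrm{ent}_h(Q)$. Greedy selection gives $2^h+1$ vectors in $Q-z$ at pairwise distances above $\delta$.

Each such vector $u$ satisfies $\|u\|_{1,2}\le\Gamma$, where $1\le\Gamma\lesssim1$. In case (D) this is (P1). In case (G), Lemma 1(c) gives $\|u\|_{1,2}^2\lesssim dK(\kappa+1)/N\lesssim1$.

Our hypotheses are the points $z+\vartheta u\in\mathcal U$, with $\vartheta=\varrho^2/(20\Gamma)$. Under each of them, draw the observations at times $t\le0$ from the stationary law of $z$. Fix one hypothesis and put $a_k^2=\sum_{t=1}^N\mathbf E(X_t^Tu^k)^2$ for $k\in S$.

Apply (5) with parameter $z$. The residuals in it are the true innovations plus, for $t\ge1$ and $\ell\in S$, the drifts $\vartheta X_t^Tu^\ell$. Minkowski's inequality and Lemma 1(a,b) give
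$$a_k\le\varrho^{-1}\sqrt N|u^k|_z+\varrho^{-2}\|u^k\|_1\,\vartheta\|a\|_2.$$
Take Euclidean norms over $k$. Since $\varrho^{-2}\Gamma\vartheta\le\frac12$, we get $\|a\|_2\le2\varrho^{-1}\sqrt{h+1}$. By (P3), the divergence of the law of the observations from their law under $z$ is at most
$$\varrho^{-2}\vartheta^2\|a\|_2^2\le(h+1)/100.$$
Every test among the hypotheses therefore errs with average probability at least $1/3$. This follows from Fano's inequality if $h\ge1$, and from Pinsker's if $h=0$. Hence $\mathrm{Risk}^*\ge\vartheta\delta/6$. $\square$

#### 2) Upper-bounding the recovery error

The main step shows that, along the forms in $F$, the set (8) is hardly wider than a single small neighborhood in $\mathcal U$.

**Lemma 5.** *Let $N\ge d^2$ and $T\ge1$. Condition on the observations preceding a stage, and suppose that $\mathcal E$ holds. With probability at least $1-(T+3)\epsilon'$, we have $\beta\in\mathcal Y(F)$, and there are $z\in\mathcal U_0$ and $r\lesssim\sqrt{\ln(2|F|)/N}$ such that*
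$$w_{\mathcal Y(F)}(f)\le3\,w_{\mathcal U(z,r)}(f)\qquad\text{for all }f\in F.$$

*Proof.* Write $H=\ln(P/\epsilon')$, so that $H\lesssim\ln(2|F|)$. The contrasts $v_{ib}$ are predictable. By (4) and a union bound, $\beta\in\mathcal Y(F)$ except with probability $\epsilon'$.

Let $\mathbf E_b$ denote expectation given the observations before the gap that precedes batch $b$. These observations determine $x_{ib}$, $\pi_{ib}$ and $z_b$. Let $\chi_b$ be the indicator that batch $b$ is regular. By Lemma 2, $\mathbf E_b\chi_b\ge1-\epsilon'$, so all batches are regular except with probability $T\epsilon'$. When $\chi_b=1$, Lemma 3(b,c) gives
$$\|\mathbf X_b(x-x')\|_2\le\gamma\qquad\text{for all }x,x'\in\mathcal U_0. \tag{9}$$

*Step 1: no cell wins much.* Let $\xi_b=y_b-\mathbf X_b\beta$ and $s_i=2\lambda\langle v_{ib},\mathbf X_b(\beta-z_b)\rangle$. By convexity of the exponential,
$$e^{\lambda\psi_{ib}}\le\tfrac12e^{2\lambda\langle v_{ib},\xi_b\rangle-\lambda\|v_{ib}\|_2^2/4}+\tfrac12e^{s_i-\lambda\|v_{ib}\|_2^2/4}.$$
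The first exponential has $\mathbf E_b$-expectation at most 1, by (4) and $\lambda\le1/4$. If $\chi_b=1$, then (9) gives $|s_i|\le1/8$ and $s_i^2\le\lambda\|v_{ib}\|_2^2/4$. The second exponential is then at most $e^{s_i-s_i^2}\le1+s_i$.

The choice of $z_b$ ensures $\sum_i\pi_{ib}v_{ib}=0$, and so $\sum_i\pi_{ib}s_i=0$. Therefore $\mathbf E_b\{\chi_b\sum_i\pi_{ib}e^{\lambda\psi_{ib}}\}\le1$. In other words,
$$\chi_1\cdots\chi_b\,P^{-1}\sum_i\exp\Big\{\lambda\sum_{a\le b}\psi_{ia}\Big\}$$
is a supermartingale starting at 1. Outside a further event of probability $\epsilon'$, Markov's inequality gives
$$\sum_b\langle v_{ib},y_b-\mathbf X_bz_b\rangle\le\tfrac14V_i+H/\lambda\qquad\text{for all }i. \tag{10}$$

*Step 2: surviving cells bet little.* Dual averaging with a nonnegative $\sigma$-strongly convex regularizer $R$ satisfies, for any vectors $g_b$ and any feasible $x$,
$$\sum_bg_b^T(x_b-x)\le R(x)+\sigma^{-1}\sum_b[g_b]_*^2;$$
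see [12]. In our case $\sigma=4\gamma$ and $g_b=\mathbf X_b^Tv_{ib}$. On regular batches, $[g_b]_*^2\le\gamma\|v_{ib}\|_2^2$. Hence
$$\sum_b\langle v_{ib},\mathbf X_b(x_{ib}-x)\rangle\le2L\gamma^2+\tfrac14V_i\qquad\text{for all }x\in C_i. \tag{11}$$
For $x\in C_i\cap\mathcal Y(F)$, the left sides of (8), (10) and (11) add up to exactly $V_i$. Thus $V_i\lesssim H$ for every cell that meets $\mathcal Y(F)$.

*Step 3: small bets imply small distances.* Let $u=x_{ib}-z_b$. Truncate (5) at $j=m$. Because of the gap, all remaining innovations come after the conditioning time. So (P2) and Lemma 1(a,b) give
$$\mathbf E_b\{\chi_b\|v_{ib}\|_2^2\}\ge\tfrac12\varrho^2m|u|_\beta^2-m(2N^{-2}+\epsilon')\|u\|_{1,2}^2 .$$
The term with $\epsilon'$ accounts for $\chi_b=0$, using $\|v_{ib}\|_2^2\le m\|u\|_{1,2}^2$. By Lemma 3(a), the subtracted terms sum over $b$ to $\lesssim1$.

By (9), $Z=\chi_b\|v_{ib}\|_2^2/\gamma^2$ lies in $[0,1]$, so $\mathbf E_be^{-Z}\le e^{-\mathbf E_bZ/2}$. Iterating and taking a union bound, we find that outside one more event of probability $\epsilon'$,
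$$\sum_b\mathbf E_b\{\chi_b\|v_{ib}\|_2^2\}\le2V_i+2\gamma^2H\qquad\text{for all }i.$$
Put $z=T^{-1}\sum_bz_b\in\mathcal U_0$ and $\bar x_i=T^{-1}\sum_bx_{ib}\in C_i$. If $C_i$ meets $\mathcal Y(F)$, Step 2 and convexity give $mT|\bar x_i-z|_\beta^2\lesssim H$. By Lemma 3(a), all these $\bar x_i$ lie in $\mathcal U(z,r)$ for some $r\lesssim\sqrt{H/N}$.

*Step 4: widths.* By Lemmas 1(c) and 3(a), we may choose this $r$ so that also $z+(\mathcal U_0-z)/N\subset\mathcal U(z,r)$. Given $x\in\mathcal Y(F)$ and $f\in F$, take the smallest cell $C_i$ of $f$ that contains $x$. Then
$$f^Tx\le f^T\bar x_i+w_{\mathcal U_0}(f)/N\le\max_{x'\in\mathcal U(z,r)}f^Tx'+w_{\mathcal U(z,r)}(f).$$
Adding the corresponding inequality for $-f$ completes the proof. $\square$

**Theorem 1** (Near-optimal error bound in every norm). *Assume (G), or assume (D) and $N\ge d^2$. Let $\|\cdot\|$ be any seminorm, for instance $\|\cdot\|_p$ with $1\le p\le\infty$. For every $\beta\in\mathcal X$ and every initial fragment, with probability at least $1-\epsilon/\kappa$,*
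$$\|\widetilde\beta-\beta\|\ \le\ \rho\ \lesssim\ \Delta\ \lesssim\ \mathrm{Risk}^*. \tag{12}$$
*Moreover, taking $\epsilon=1/N$ in the definition of $L$, we have $\mathrm{Risk}^*\asymp\Delta$.*

*Proof.* The last inequality in (12) is Lemma 4. For $x,z\in\mathcal U$ we have $|x-z|_z\lesssim\sqrt{|S|}\lesssim\sqrt N$. So (3) and the term $h=0$ in (2) give
$$\operatorname{diam}\mathcal U\lesssim N\Delta. \tag{13}$$
If $T=0$, then $N\lesssim d\le\sqrt N$. Thus $N\lesssim1$, and (13) proves (12).

Let $T\ge1$. The event $\mathcal E$ and the conclusions of Lemma 5 for all stages hold except with probability $(3+(J+1)(T+3))\epsilon'\le\epsilon/\kappa$. Assume they hold. Then $\beta\in\mathcal Y$. Since $\|u\|\le2\max_{f\in E_J}f^Tu$ and widths are subadditive,
$$\rho\le2\Big(\sum_{j=1}^J\alpha_j+\max_{f\in E_0}w_{\mathcal Y_0}(f)\Big).$$
The last term is $\lesssim\Delta$ by Lemma 5 and (3), because $|E_0|\le2$. As $J\lesssim1$, it remains to prove $\alpha_j\lesssim\Delta$.

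Project all sets orthogonally onto the span of $B_*$. This changes neither $\|\cdot\|$ nor the widths involved, and makes $\|\cdot\|$ a norm, with unit ball $B_*^\circ$. Let $\mathcal N(Q_1,Q_2)$ be the least number of translates of $Q_2$ that cover $Q_1$. By [15, Corollary 1.2], origin-symmetric convex bodies of dimension at most $\nu$ satisfy
$$\ln\mathcal N(Q_1,Q_2)\le\Theta\ln\mathcal N(Q_2^\circ,\Theta^{-1}Q_1^\circ),\qquad\Theta=C\ln^2(2+\nu)\ge2. \tag{14}$$

Let $Q=\mathcal U(z,r)$ be the set given by Lemma 5 at stage $j$, so that $r^2\lesssim2^j/N$. Put $h=\lfloor2^{j-2}/\Theta\rfloor$. Then $h\le\nu$ and $r^2\lesssim(h+1)/N$. By (3), $\mathrm{ent}_h(Q)\lesssim\Delta$.

Take any $\delta>2\,\mathrm{ent}_h(Q)$. A sufficiently small closed neighborhood $D$ of $Q-Q$ is a symmetric convex body with $\mathcal N(D,\delta B_*^\circ)\le2^{2h}$. By (14),
$$\mathcal N(B_*,\Theta\delta D^\circ)\le2^{2h\Theta}\le2^{2^{j-1}}.$$
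Pick one element of $E_j$ from each translate in this covering that meets $E_j$. Every $f\in E_j$ then has a chosen $f'$ with $f-f'\in2\Theta\delta D^\circ$, and hence $w_Q(f-f')\le2\Theta\delta$. Lemma 5 and the minimality of $\alpha_j$ give $\alpha_j\le6\Theta\delta$. This proves (12).

Finally, (12) and (13) with $\epsilon=1/N$ show that the expected error of $\widetilde\beta$ is $\lesssim\Delta$. $\square$

*Remark* [Comparison with (1)]. One can run both procedures with tolerance $\epsilon/2$ and report the estimate with the smaller bound. The result satisfies (12) with probability at least $1-\epsilon$ and never exceeds (1) at level $\epsilon/2$.

The sample size in (G) is no more than (1) can itself require. For independent fair coins, the row $u=[1;-\frac2{dK};\dots;-\frac2{dK}]$ shows that $\theta_\infty\le1/(dK)$ for the stationary Gram matrix. With that matrix, (1) for $p=\infty$ is at least of order $\sqrt{d^2K^3/N}$.

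#### 3) Efficient confidence intervals for linear forms

The net $E_J$ is exponentially large. For a single form $f$ there is a cheaper construction, which also needs fewer observations. Write $\Delta_f$ and $\mathrm{Risk}^*_f$ for the quantities associated with the seminorm $|f^Tu|$.

Put $T'=\lceil2L^2\gamma^4\rceil$, $l=\lfloor N/(2T')\rfloor$ and $\tau=1/(L\gamma^3)$. If $N<\max\{4m,2T'\}$, report the range of $f$ on $\mathcal U$. Otherwise perform the pilot step, and let $\mathbf X_a,y_a$, $1\le a\le T'$, be the data of consecutive intervals of length $l$ following $I_0$. By convex duality,
$$\Omega:=\min_\phi\big\{w_{\mathcal U_0}(f-\phi)+[\phi]_*\big\}=\max\big\{f^Tu:\ u\in\mathcal U_0-\mathcal U_0,\ [u]\le1\big\}. \tag{15}$$
If $\Omega=0$, then $f$ is constant on $\mathcal U_0$, and we report this value. Otherwise let $\phi_0$ be a minimizer in (15), and compute
$$u_a=\mathop{\rm argmax}_u\big\{\phi_{a-1}^Tu-\tfrac12[u]^2\big\},\qquad v_a=\tau\mathbf X_au_a,\qquad\phi_a=\phi_{a-1}-\mathbf X_a^Tv_a-\tau s_a,$$
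where $s_a$ is a subgradient of $\frac12\|\cdot\|_{1,2}^2$ at $u_a$. Report the range of $f$ on
$$\mathcal Y_f=\Big\{x\in\mathcal U_0:\ \Big|\sum_a\langle v_a,\mathbf X_ax-y_a\rangle\Big|\le\frac1{4\Omega}\sum_a\|v_a\|_2^2+\Omega\ln\frac1{\epsilon'}\Big\}.$$
The whole computation consists of $T'+3$ explicit convex programs.

**Theorem 2** (Near-optimal intervals and $\ell_\infty$ error). *Assume (G), or assume (D) and $N\ge8dL/\varrho$. For every $f\in\mathbf R^\nu$, every $\beta\in\mathcal X$ and every initial fragment, with probability at least $1-\epsilon/\kappa$ the reported interval contains $f^T\beta$ and has length $\lesssim\Delta_f\lesssim\mathrm{Risk}_f^*$.*

*Consequently, with probability at least $1-\epsilon$, the $\kappa$ coordinate intervals form a box that contains $\beta$ and whose $\ell_\infty$-diameter is $\lesssim$ the minimax $\ell_\infty$ risk on $\mathcal X$.*

*Proof.* If $N<\max\{4m,2T'\}$, our assumptions force $N\lesssim1$, and (13) applies. Otherwise assume that $\mathcal E$ holds, that all $T'$ intervals are regular, and that $\beta\in\mathcal Y_f$ if $\Omega>0$. Since $\pm v_a/\Omega$ are predictable, (4) and Lemma 2 bound the probability of failure by $(T'+5)\epsilon'\le\epsilon/\kappa$. Only the case $\Omega>0$ needs an argument.

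The vector $g_a=\mathbf X_a^T\mathbf X_au_a+s_a$ is a subgradient at $u_a$ of half the squared norm $\|\mathbf X_au\|_2^2+\|u\|_{1,2}^2$. By Lemma 3(b),
$$g_a^Tu_a\ge\gamma^{-1}[u_a]^2,\qquad[g_a]_*\le\gamma[u_a].$$
The function $\frac12[\cdot]_*^2$ is $L$-smooth, being conjugate to an $L^{-1}$-strongly convex function. Its gradient at $\phi_{a-1}$ is $u_a$, and $[u_a]=[\phi_{a-1}]_*$. Since $\phi_a=\phi_{a-1}-\tau g_a$,
$$[\phi_a]_*^2\le\Big(1-\frac{2\tau}\gamma+L\tau^2\gamma^2\Big)[\phi_{a-1}]_*^2=\Big(1-\frac1{L\gamma^4}\Big)[\phi_{a-1}]_*^2 .$$
It follows that $[u_a]\le\Omega$ and $[\phi_{T'}]_*\le\Omega/N$. By Lemma 3(b) again, $\|v_a\|_2+\|u_a\|_{1,2}\lesssim\Omega$. Now write
$$f=(f-\phi_0)+\phi_{T'}+\tau\sum_as_a+\sum_a\mathbf X_a^Tv_a .$$
Each $u\in\mathcal U_0-\mathcal U_0$ satisfies $\|u\|_{1,2}\lesssim1$, $[u]\lesssim\sqrt N$ and $s_a^Tu\le\|u_a\|_{1,2}\|u\|_{1,2}$. As $T'\lesssim1$, the first three terms have width $\lesssim\Omega$ on $\mathcal U_0$. The fourth has width $\lesssim\Omega$ on $\mathcal Y_f$, by the definition of that set. Thus the interval has length $\lesssim\Omega$.

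Let $u=x-z$, with $x,z\in\mathcal U_0$, attain the maximum in (15). Since $l\gtrsim N$, Lemma 3(a,b) gives $|x-z|_z\lesssim N^{-1/2}$. By (3), $\Omega\lesssim\Delta_f$, and Lemma 4 applies.

For the last assertion, take a union bound over coordinates. The minimax risk for one coordinate, with or without knowledge of the other rows, is at most the minimax $\ell_\infty$ risk on $\mathcal X$. $\square$

*Remark* [Sample size]. With a zero initial fragment and $N\le d$, the interactions of lag $d$ do not affect the law of the observations. So in case (D), Theorem 2 applies within a factor $O(L/\varrho)$ of the horizon at which the model becomes identifiable.

### E. Processes with several event types

In the $M$-state model of [1], each $\omega_{tk}\in\{0,\dots,M\}$ is encoded by the zero vector or a basis vector of $\mathbf R^M$. We absorb the coefficients of past ground states into the birthrates, which makes the parameters identifiable. There are now $KM$ rows, each of length $1+dKM$. Let $\mathcal B_\varrho$ require all $M+1$ conditional probabilities to be at least $\varrho$, so that $M+1\le1/\varrho$. In case (D), $S$ consists of the $M$ rows of one location.

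*Theorems 1 and 2 hold unchanged for this model.* Factors of $M$ are absorbed by $\lesssim$. The proofs use the model only through (P1)–(P3) and a perturbation of the probabilities in the appendix, so it suffices to check these.

For (P1), regard each $M$-dimensional block of a sequence $a$ as a function on $\{0,\dots,M\}$ that vanishes at 0. Let $\mathrm{osc}(a)$ be the sum of the oscillations of these functions. Then $\|a\|_1/M\le\mathrm{osc}(a)\le\|a\|_1$.

If $a$ has one nonzero block, at location $k$, then $a*B$ lists the coefficients of the additive function $\mathbf E\{a(\omega_{tk})\mid\text{past}\}$. The oscillation of this function over histories is therefore $\mathrm{osc}(a*B)$. Any two conditional laws of $\omega_{tk}$ are within $1-2\varrho$ in total variation, so
$$\mathrm{osc}(a*B)\le(1-2\varrho)\,\mathrm{osc}(a).$$
Subadditivity extends this to all $a$. It yields both claims of (P1), each row having $\ell_1$-norm at most $1+M$.

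For (P2), the variable $a(\omega_{tk})$ has range at most $\sqrt2\|a\|_2$, and Hoeffding's lemma applies. If $p_0,\dots,p_M$ are the probabilities of the states, its variance is $\sum_{i<j}p_ip_j(a(i)-a(j))^2\ge\varrho^2\|a\|_2^2$. Property (P3) is again the $\chi^2$ bound, with $(M+1)/\varrho\le\varrho^{-2}$. Finally, shifting each of $p_1,\dots,p_M$ by $\pm\varrho^2$ leaves a probability vector.

## III. Illustrations

We return to the single-state model and evaluate the bounds in three cases.

**1) Translation-invariant interactions.** Place the locations on a cycle. Let $\mathcal X$ require equal birthrates, and interactions $x^s_{k\ell}$ that depend only on $s$ and $k-\ell$. This set is not decomposable. All rows of $u\in\mathcal X-\mathcal X$ have the same $\ell_1$-norm, so Lemma 1(c) gives $K\|u^k\|_1^2\lesssim dK|u|_z^2$. For $N\ge d^2K^3$, Theorem 2 therefore certifies an $\ell_\infty$ error $\lesssim\sqrt{d/N}$. The bound (1) is at least of order $K\sqrt{d/N}$ on every trajectory.

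**2) More locations than observations.** Let $\mathcal X$ be any decomposable set, and put $c_\ell=\sum_{k,s}(\beta^s_{k\ell})^2$. Changing one row increases $c_\ell$ by at most 1. Hence (6) and Cauchy–Schwarz give $|u^s_{k\ell}|\lesssim\sqrt{1+c_\ell}\,|u^k|_z$ for all $z\in\mathcal X_k$. For $N\ge8dL/\varrho$, the interval for $\beta^s_{k\ell}$ thus has length $\lesssim\sqrt{(1+c_\ell)/N}$. This covers $K\gg N$, where (1) is infinite.

**3) Local interactions that decrease with the lag.** Let $\mathcal X_k$ require that $x^s_{k\ell}$ be nonnegative, nonincreasing in $s$, and zero for $|k-\ell|>1$. These constraints hold in the first experiment of [1]. Let $\|\cdot\|$ be the Euclidean norm of the interactions in a row. By (6) and the Schur test, $\|u\|\lesssim|u|_z$.

Since $x^s_{k\ell}\le1/s$, the lags in $[s,2s)$ have $\delta$-entropy $O(s^{-1/2}/\delta)$, by the entropy bound for monotone functions [19, Theorem 2.7.5]. Use this on dyadic blocks beyond $s=\delta^{-2/3}$, and a volume bound on the earlier lags. We obtain $\mathrm{ent}_h(\mathcal X_k)\lesssim(h+1)^{-3/2}$ for $h\le\nu$. Therefore
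$$\Delta\lesssim\max_h\min\Big\{\sqrt{(h+1)/N},\ (h+1)^{-3/2}\Big\}\le N^{-3/8}.$$
For $N\ge d^2$, Theorem 1 certifies this accuracy at all locations simultaneously, with only logarithmic dependence on $d$ and $K$.

## References

[1] A. Juditsky, A. Nemirovski, L. Xie, and Y. Xie, "Convex parameter recovery for interacting marked processes," arXiv:2003.12935.

[2] A. Juditsky, A. Nemirovski, Y. Xie, and C. Xu, "'Generalized' generalized linear models: Convex estimation and online bounds," arXiv:2304.13793.

[3] E. Hall, G. Raskutti, and R. Willett, "Inference of high-dimensional autoregressive generalized linear models," arXiv:1605.02693.

[4] P. Pandit, M. Sahraee-Ardakan, A. Amini, S. Rangan, and A. Fletcher, "High-dimensional Bernoulli autoregressive process with long-range dependence," arXiv:1903.09631.

[5] G. Ost and P. Reynaud-Bouret, "Sparse space-time models: Concentration inequalities and Lasso," arXiv:1807.07615.

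[6] D. Dai and Y. Zhang, "On statistical inference for high-dimensional binary time series," arXiv:2512.00338.

[7] D. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

[8] A. Juditsky and A. Nemirovski, "On polyhedral estimation of signals via indirect observations," arXiv:1803.06446.

[9] M. Neykov, "On the minimax rate of the Gaussian sequence model under bounded convex constraints," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[10] F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction," arXiv:2410.05117.

[11] Y. Deshpande, A. Javanmard, and M. Mehrabi, "Online debiasing for adaptively collected high-dimensional data with applications to time series analysis," arXiv:1911.01040.

[12] Yu. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.*, vol. 120, 2009.

[13] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proc. AISTATS*, 2005.

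[14] D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, "On the complexity of adversarial decision making," arXiv:2206.13063.

[15] E. Milman, "A remark on two duality relations," *Integral Equations Operator Theory*, vol. 57, 2007; arXiv:math/0603461.

[16] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[17] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[18] K. Ball, E. Carlen, and E. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[19] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] J. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

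## Appendix: Proof of Lemma 2

We use two known results, stated in terms of moments of order $r\ge1$. Below, $g$ is a standard Gaussian vector independent of everything else.

**(F1)** *Talagrand's comparison inequality* [20, Section 8.6]. If $\mathbf Ee^{a^T\zeta}\le e^{\|a\|_2^2/2}$ for all $a$, then every bounded set $Q$ satisfies
$$\Big\|\sup_{a\in Q}|a^T\zeta|\Big\|_{L_r}\le C\sqrt r\ \mathbf E\sup_{a\in Q}|a^Tg|.$$

**(F2)** *The chaos inequality* [17, Theorem 3.1]. Let $\zeta$ have independent centered entries of variance 1 and sub-Gaussian norm bounded by an absolute constant. Let $\mathcal H$ be a set of matrices with Frobenius norms at most $R$. Suppose $D$ bounds both their operator norms and Dudley's integral $\int_0^\infty\sqrt{\ln\mathcal N(s)}\,ds$, where $\mathcal N(s)$ is the covering number of $\mathcal H$ in operator norm. Then
$$\Big\|\sup_{H\in\mathcal H}\big|\|H\zeta\|_2^2-\|H\|_F^2\big|\Big\|_{L_r}\le Cr\,D(D+R).$$

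*Step 1: a family of matrices.* Condition on the observations up to $t_0$, and stack the innovations at times $t_0<t\le N$ into a vector $\xi$. By (4), $\xi$ satisfies the hypothesis of (F1). Define the matrix $H(u)$ by
$$(H(u)\xi)_t=\sum_{j=1}^mG^\beta_j(u)\,\xi_{t-j},\qquad t\in I.$$
Its absolute row and column sums are at most $\|G^\beta(u)\|_1$, so $\|H(u)\|_{\rm op}\le\varrho^{-2}\|u\|_1$. By (5) and Lemma 1(a),
$$
\big\|(X_t^Tu)_{t\in I}-(\bar X_\beta^Tu)\mathbf 1-H(u)\xi\big\|_2\le\|u\|_1,\qquad\Big|\|H(u)\|_F^2-|I|\,\|G^\beta(u)\|_2^2\Big|\le\|u\|_1^2. \tag{16}
$$

For $R\ge1$, let $\mathcal H=\{H(u):\|u\|_1\le1,\ \|H(u)\|_F\le R\}$. We bound its covering numbers by Maurey's argument. Each $u$ in the unit $\ell_1$-ball is the mean of a random vector taking as values 0 and the signed basis vectors. Let $u'$ be the average of $j$ independent copies. By symmetrization and the bound for matrix Rademacher series [21, Theorem 4.1.1],
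$$\mathbf E\|H(u-u')\|_{\rm op}\le2\varrho^{-2}\sqrt{2\ln(N+N\kappa)/j}.$$
The vector $u'$ takes at most $(2n+1)^j$ values, so $\ln\mathcal N(s)\lesssim s^{-2}$. A volume argument also gives $\ln\mathcal N(s)\le n\ln(1+2\varrho^{-2}/s)$, and $\mathcal N(s)=1$ for $s\ge\varrho^{-2}$. Splitting Dudley's integral at $s=n^{-1/2}$ shows that (F2) applies with $D\lesssim1$, uniformly in $R$.

*Step 2: a hidden independent input.* The entries of $\xi$ are dependent, so (F2) does not apply to $\xi$ itself. Let $\varepsilon$ be a vector of independent random signs, indexed like $\xi$. Generate the process after $t_0$ with event probabilities
$$X_t^T\beta^k+\varrho^2\varepsilon_{tk}.$$
Since $\varepsilon_t$ is independent of the past, averaging over it restores the original transition law. Thus the law of the observations is unchanged. Moreover, *conditionally on all of* $\varepsilon$, the vector $\xi'=\xi-\varrho^2\varepsilon$ consists of the innovations of the perturbed process. By Hoeffding's lemma it satisfies the hypothesis of (F1) under this conditioning.

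We claim that for some $1\le\Lambda\lesssim1$ not depending on $R$, with probability at least $1-\epsilon'$, all $H\in\mathcal H$ and all $u$ satisfy
$$
\begin{gathered}
\big|\|H\varepsilon\|_2^2-\|H\|_F^2\big|\le\Lambda R,\qquad\|H\xi\|_2\le\Lambda R,\\
|\langle H\xi',H\varepsilon\rangle|\le\Lambda R,\qquad|\mathbf 1^TH(u)\xi|\le\Lambda\sqrt{|I|}\,\|u\|_1.
\end{gathered} \tag{17}
$$
We use Markov's inequality with $r=\ln(4/\epsilon')$, so that each bound fails with probability at most $\epsilon'/4$.

- The first bound is (F2).
- The second follows from (F1) with $Q=\{H^Ta:H\in\mathcal H,\ \|a\|_2\le1\}$, and then (F2) for $g$.
- For the third, apply (F1) given $\varepsilon$, with $Q=\{H^TH\varepsilon:H\in\mathcal H\}$. By Jensen's inequality it remains to bound the $L_r$-norm of $\sup_H|\langle Hg,H\varepsilon\rangle|$. With $\zeta_\pm=(g\pm\varepsilon)/\sqrt2$, we have $2\langle Hg,H\varepsilon\rangle=\|H\zeta_+\|_2^2-\|H\zeta_-\|_2^2$, and (F2) applies to each of $\zeta_\pm$.
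- The fourth need only be checked on basis vectors $u$. There $\|H(u)^T\mathbf 1\|_2\le\varrho^{-2}\sqrt{|I|}$, so (4) and a union bound suffice.

*Step 3: conclusion.* Take $R=4\Lambda/\varrho^2$. If $H\in\mathcal H$ and $\|H\|_F=R$, then (17) gives $\|H\varepsilon\|_2\le2R$ and
$$\langle H\xi,H\varepsilon\rangle=\varrho^2\|H\varepsilon\|_2^2+\langle H\xi',H\varepsilon\rangle\ge\varrho^2R^2/2.$$
Hence $\|H\xi\|_2\ge\varrho^2R/4$. By scaling, every $u$ satisfies
$$\|H(u)\|_F\le\max\big\{R\|u\|_1,\ 4\varrho^{-2}\|H(u)\xi\|_2\big\},\qquad\|H(u)\xi\|_2\le\Lambda\max\big\{R\|u\|_1,\ \|H(u)\|_F\big\}.$$
Thus $\|H(u)\xi\|_2^2+\|u\|_1^2\asymp\|H(u)\|_F^2+\|u\|_1^2$.

By the last bound in (17), the cross term in $\|(\bar X_\beta^Tu)\mathbf 1+H(u)\xi\|_2^2$ has magnitude at most $\frac12|I|(\bar X_\beta^Tu)^2+2\Lambda^2\|u\|_1^2$. Together with (16) and Lemma 1(b), this proves the first relation in (7). The second follows from (16) and the last bound in (17). $\square$
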